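\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assm}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Regret Analysis of Low-Rank Online Assortment\\ with Dual Contexts}
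\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retail platforms learn which products to display from the features of both users and items. When these features interact through a rank-$r$ matrix, Lee, Sun and Liu bound the regret of their two-stage ELSA-UCB policy by $\tilde O((d_1+d_2)r\sqrt T)$. We give a short, self-contained proof. The output of the non-convex first stage turns out to be the maximum likelihood estimator on its own tangent space, which is the space used in the second stage. One union bound and one convexity inequality in a single variable therefore control both stages. No convergence rate for gradient descent, subspace perturbation theorem or self-normalized vector inequality is needed. We obtain the original explicit bound for the unmodified policy whenever exploration lasts at least order $(T\log^2T)^{1/3}$ rounds, which includes the tuning that gives the $\sqrt T$ rate. For shorter exploration we obtain the same bound when the second-stage estimate is confined to a ball.
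\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Assortment selection, low-rank bandits, multinomial logit model, regret analysis, tangent space}

\section{Introduction}

An online retailer can show each visitor only a few products, and must learn what visitors want from the purchases that follow. \citet{lsl}, henceforth LSL, describe these purchases by a multinomial logit (MNL) model whose utilities are a low-rank bilinear form in the user and item features. Their ELSA-UCB policy first offers random assortments and fits a low-rank matrix by factored gradient descent (FGD). It then runs an upper confidence bound (UCB) rule on a reduced space of dimension $(d_1+d_2)r-r^2$. Their main theorem is an explicit regret bound, which is $\tilde O((d_1+d_2)r\sqrt T)$ after tuning.

The original proof uses separate machinery for the two stages. For the first, it imports a contraction lemma for FGD \citep{zhang}, verifies its hypotheses by two concentration arguments, converts a distance between factors into a distance between matrices, and applies Wedin's theorem. For the second, it adapts the self-normalized bound, the consistency argument and two further lemmas of \citet{oh}.

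In this paper we treat the two stages as one estimation problem. The reduced space $\calM$ is the tangent space to the rank-$r$ matrices at the FGD output $\hat\Phi$. Stationarity of $\hat\Phi$ says that it maximizes the likelihood on $\calM$, as every later estimate does. The error of any such maximizer is at most a noise term plus a multiple of the distance from the true parameter to $\calM$. That distance is quadratic in the error $e$ of $\hat\Phi$. Hence
\[
e\ \le\ \text{noise}+\text{constant}\cdot e^2 .
\]
Descent from the initial estimate keeps $e$ small, so $e$ is of the order of the noise. The same error bound at later times is the UCB confidence bound.

We control the noise once, by a union bound over all directions of rank at most $2r$. This also accounts for the fact that $\calM$ depends on exploration data that the second stage reuses, a dependence the original proof does not address. Beyond calculus and linear algebra, we quote only Hoeffding's lemma, the volumetric bound on nets and the matrix Chernoff inequality.

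Our Theorem~\ref{thm:main} has the same formulas for the exploration length, the confidence radius and the regret bound as Theorem~1 of LSL, and it gives their $\sqrt T$ rate for their policy. One range of their statement, very short exploration, is proved here only with a constraint on the estimator. Remark~\ref{rmk:scope} explains this exception.

\subsection{Related Work}

The closest work is LSL, and we know of no other proof of their theorem. Our contribution is the reduction of both stages to a single inequality. The ingredients come from three lines of research, and are proved below in the form needed.

\begin{itemize}
\item \textbf{Contextual Dynamic Assortment Selection}

The curvature bound for the MNL likelihood and the passage from confidence bounds to regret follow \citet{oh}, as they do in LSL. That passage uses the monotonicity of the optimal revenue \citep{agrawal} and the elliptical potential argument \citep{abbasi}. We claim no novelty for these steps.

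\item \textbf{Low-Rank Bandits}

Estimating subspaces before running a linear bandit algorithm is due to \citet{jun}, and \citet{kang} discard the complementary block. These analyses, like the recent one of \citet{xue}, use an estimation bound, a perturbation bound and a separate confidence bound. Coverings of low-rank matrices appear in the bandit algorithms of \citet{lu}. Our covering serves only the analysis, and we absorb its approximation error in the manner of \citet{candes}.

\item \textbf{Non-convex Low-Rank Estimation}

Studying stationary points in place of an algorithm's trajectory is the viewpoint of \citet{loh}. \citet[Theorem 3]{zhu} show that the balancing penalty vanishes at stationary points. The quadratic bound on the distance to a tangent space is used by \citet{wei} in Riemannian optimization. Localizing a minimizer by convexity is classical \citep{hjort}.
\end{itemize}

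\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Matrices carry the inner product $\ip{A}{A'}=\tr(A^\top A')$, with norm $\|\cdot\|_F$ and closed balls $\calB(A,\rho)$. Logarithmic factors are suppressed in $\tilde O(\cdot)$.

\section{Problem Formulation}

Item $i\in[N]$ has features $p_i\in\bbR^{d_2}$ and revenue $r_i\in[0,R_{\max}]$. In round $t$ the platform sees user features $q_t\in\bbR^{d_1}$ and offers a set $S_t$ from $\calS=\{S\subset[N]:|S|\le K\}$, where $K\le N$. Put $X_{it}=p_iq_t^\top$, and put $X_{0t}=0$ for the option of buying nothing. Under a parameter $\Phi\in\bbR^{d_2\times d_1}$ the choice probabilities are
\[
\pi_t(i\,|\,S,\Phi)=\frac{\exp\ip{X_{it}}{\Phi}}{1+\sum_{j\in S}\exp\ip{X_{jt}}{\Phi}},\qquad i\in S\cup\{0\}.
\]
The user's choice $i_t$ is drawn from $\pi_t(\cdot\,|\,S_t,\Phi^*)$. The unknown matrix $\Phi^*$ has rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$.

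Let $v_t\in\bbR^N$ collect the true utilities $v_{it}=\ip{X_{it}}{\Phi^*}$. The expected revenue under a utility vector $u$ and the cumulative regret are
\[
R(u,S)=\frac{\sum_{i\in S}r_ie^{u_i}}{1+\sum_{i\in S}e^{u_i}},\qquad
\calR_T=\bbE\sum_{t=1}^T\Big(\max_{S\in\calS}R(v_t,S)-R(v_t,S_t)\Big).
\]
The first $n$ rounds define a convex negative log-likelihood and a design seminorm,
\[
\ell_n(\Phi)=-\sum_{t=1}^n\log\pi_t(i_t\,|\,S_t,\Phi),\qquad
\|\Delta\|_n^2=\sum_{t=1}^n\sum_{i\in S_t}\ip{X_{it}}{\Delta}^2 .
\]

\section{Algorithm}

We recall the ELSA-UCB policy of LSL in coordinate-free form.

\subsection{Estimation of Subspace}

For $t\le T_0$, the set $S_t$ is drawn uniformly among the sets of size $K$, independently of $q_t$ and the past. FGD is then applied to
\[
F(U,V)=\frac{1}{T_0}\ell_{T_0}(UV^\top)+\frac18\|U^\top U-V^\top V\|_F^2,
\qquad U\in\bbR^{d_2\times r},\ V\in\bbR^{d_1\times r}.
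\]
Let $A_0=U_0D_0V_0^\top$ be the rank-$r$ truncated singular value decomposition (SVD) of an initial estimate $\Phi_0$. FGD starts at $(U_0D_0^{1/2},V_0D_0^{1/2})$ and alternates the updates $U\leftarrow U-\eta\nabla_UF$ and $V\leftarrow V-\eta\nabla_VF$. As in the analysis of LSL, it is run to the limit. We let $\hat\Phi=UV^\top$ for any limit point $(U,V)$.

Let $\hat U_1$ and $\hat V_1$ hold the leading $r$ left and right singular vectors of $\hat\Phi$. The reduced space is
\[
\calM=\{\hat U_1Y^\top+Z\hat V_1^\top: Y\in\bbR^{d_1\times r},\ Z\in\bbR^{d_2\times r}\},
\qquad k:=\dim\calM=(d_1+d_2)r-r^2 .
\]
It contains $\hat\Phi$, and its elements have rank at most $2r$. Denote by $x_{it}$ and $\Phi^*_\calM$ the orthogonal projections of $X_{it}$ and $\Phi^*$ onto $\calM$. The rotation, truncation and vectorization of LSL express these projections in an orthonormal basis of $\calM$. Thus $x_{it}$, $\Phi^*_\calM$ and $k$ are their $x_{it,rtv}$, $\theta^*_{rtv}$ and $df$.

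\subsection{UCB-based Stage}

Identify $\calM$ with $\bbR^k$ and set $W_n=\sum_{t\le n}\sum_{i\in S_t}x_{it}x_{it}^\top$, so that $\Delta^\top W_n\Delta=\|\Delta\|_n^2$ for $\Delta\in\calM$. Let $\hat\Phi_n$ minimize $\ell_n$ over $\calM$. In round $t>T_0$ the policy computes
\[
w_{it}=\big(x_{it}^\top W_{t-1}^{-1}x_{it}\big)^{1/2},\qquad
z_{it}=\ip{x_{it}}{\hat\Phi_{t-1}}+\alpha_tw_{it}+\beta,
\]
and offers $S_t\in\argmax_{S\in\calS}R(z_t,S)$. The offset $\beta$ is $0$ in the main text of LSL and $S_2^2S_\perp$ in their appendix, with $S_2$, $S_\perp$ and $\alpha_t$ as defined below. We cover both choices. Whenever a limit point, minimizer or inverse fails to exist, the policy may act arbitrarily.

\section{Theory}

After listing the assumptions, we bound the error of the first stage (Proposition~\ref{prop:first}), give the confidence bound for the second (Lemma~\ref{lem:conf}), and state the regret bound (Theorem~\ref{thm:main}).

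\subsection{Assumptions}

The following conditions are contained in Assumptions 1--3 of LSL.

\begin{assm}[User features]\label{as:user}
The $q_t$ are i.i.d., $\|q_t\|\le S_q$, and $\Sigma_q=\bbE[q_tq_t^\top]$ is positive definite.
\end{assm}

\begin{assm}[Item features]\label{as:item}
All $\|p_i\|\le S_p$, and $\Sigma_p=N^{-1}\sum_ip_ip_i^\top$ is positive definite.
\end{assm}

\begin{assm}[Local curvature]\label{as:kappa}
For some $\kappa>0$, we have $\pi_t(i\,|\,S,\Phi)\,\pi_t(0\,|\,S,\Phi)\ge\kappa$ whenever $\Phi\in\calB(\Phi^*,1)$, $i\in S\in\calS$ and $t\in[T]$.
\end{assm}

LSL also assume that $\Sigma_q^{-1/2}q_t$ is $\sigma$-sub-Gaussian, and $\sigma$ enters their formulas. We use only that $\sigma\ge1$. This is automatic when $\sigma^2$ is the usual variance proxy, since the vector has identity second moment.

Put $S_2=\max\{S_p,S_q\}$, $\Sigma=\Sigma_q\otimes\Sigma_p$, $\lambda=\lambda_{\min}(\Sigma)$ and
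\[
m=\frac{S_2^4}{\lambda},\qquad \chi=\frac2\kappa\sqrt{\frac{\|\Sigma\|}{\lambda}},\qquad
\tau=\frac{\min\{1,\sigma_r\}}{6\chi}.
\]
Then $\chi\ge2$ and $\tau\le1/12$. Also $k\le d_1d_2\le m$, because $\tr\Sigma\le S_2^4$.

\subsection{Main Results}

Assumptions \ref{as:user}--\ref{as:kappa} are in force from now on. As in LSL, we fix $B>0$, suppose that $\|\Phi_0-\Phi^*\|_F\le c_2\sqrt{\sigma_r}$, and take
\[
T_0=\Big\lceil4\sigma^2\big(C_1\sqrt{d_1d_2}+C_2\sqrt{\log T}\big)^2+\frac{2B}{\lambda K}\Big\rceil<T .
\]
Their statement leaves the constants and the learning rate unspecified. It suffices that
\[
C_1^2\ge1800m,\qquad C_2^2\ge4m+\frac{64k}{\lambda K\kappa^2\tau^2},\qquad
c_2\le\frac{\tau}{12\chi\sqrt{\sigma_r}},\qquad 0<\eta\le\eta_0,
\]
where $\eta_0$ depends only on $\kappa$, $S_2$ and $\|\Phi^*\|_F$. None of these conditions involves $T$ or $B$. Define
\[
\bar B=\frac{\lambda KT_0}{2}\ge B,\qquad
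\gamma_n=\sqrt{2k\log(1+n/k)+4\log n},\qquad
\varepsilon=\frac{\gamma_T}{\kappa\sqrt{\bar B}} .
\]
Since $\gamma_T^2\le8k\log T$, the choice of $C_1$ and $C_2$ gives
\begin{equation}\label{eq:burn}
T_0\ge7200mk,\qquad T_0\ge16m\log T,\qquad \varepsilon\le\tau/4 .
\end{equation}

\begin{prop}[Accuracy of the First Stage]\label{prop:first}
On an event $\calG$ of probability at least $1-2/T$,
\[
\|\hat\Phi-\Phi^*\|_F\le4\varepsilon,\qquad
\|\Phi^*_\calM-\Phi^*\|_F\le\frac{16\varepsilon^2}{\sigma_r}\le S_\perp^\circ:=\frac{128\,k\log T}{\sigma_r\kappa^2\bar B}.
\]
\end{prop}

The truncation level and the confidence radius in Theorem 1 of LSL are
\begin{equation}\label{eq:tuning}
\begin{aligned}
S_\perp&=\frac{288\sigma_1^3}{\sigma_r^3\kappa}\Big(\frac34+\frac{8T_0}{\kappa B}+\frac{2}{K\|\Sigma\|}\Big)\frac{Kr\log\frac{d_1+d_2}{\delta}}{B}S_2^4,\\
\alpha_n&=\frac1\kappa\big(\sigma\gamma_n+S_2^2S_\perp\sqrt{nK}\big).
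\end{aligned}
\end{equation}
Their statement does not fix $\delta$. We allow any $0<\delta\le T^{-1/(36\sigma_1)}$. Keeping only the middle term in the bracket, and using $KT_0=2\bar B/\lambda$ and $B\le\bar B$, we get
\[
S_\perp\ge\frac{4608\,\sigma_1^3\,rm\log(1/\delta)}{\sigma_r^3\kappa^2\bar B}\ge S_\perp^\circ .
\]
This is the only property of $S_\perp$ that we use, so the results below also hold with the smaller $S_\perp^\circ$ in its place.

Assumption~\ref{as:kappa} gives curvature only in $\calB(\Phi^*,1)$. Either of the following conditions keeps $\hat\Phi_n$ there.
\begin{enumerate}[label=(\roman*)]
\item The policy is unmodified and $\bar B\ge C_3(T\log^2T)^{1/3}$, where $C_3^{3/2}=1024\,kS_2^2\sqrt K/(\sigma_r\kappa^3)$.
\item The value $B>0$ is arbitrary, and $\hat\Phi_n$ minimizes $\ell_n$ over $\calM\cap\calB(\hat\Phi,1/2)$.
\end{enumerate}

\begin{lem}[Confidence Bound]\label{lem:conf}
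Suppose \textup{(i)} or \textup{(ii)} holds, and let $T_0\le n<T$. On $\calG$, outside an event of probability at most $n^{-2}$, the estimate $\hat\Phi_n$ exists and $\|\hat\Phi_n-\Phi^*_\calM\|_n\le\alpha_n$.
\end{lem}

\begin{thm}[Regret Bound of ELSA-UCB]\label{thm:main}
Under Assumptions \ref{as:user}--\ref{as:kappa}, with the initialization and tuning above, and in either case \textup{(i)} or \textup{(ii)},
\[
\calR_T\le R_{\max}\Big(T_0+3+2\alpha_T\sqrt{2Tk\log(T/k)}+2S_2^2S_\perp(T-T_0)\Big).
\]
\end{thm}

Take $B=b\sqrt T$ for a constant $b>0$, and let $\delta$ be a fixed power of $1/T$. Then $\bar B\ge b\sqrt T+2\lambda KC_2^2\log T$. So (i) holds for all large $T$, and for every $T$ once $C_2$ is large enough in terms of $b$ and the model. Treating the model parameters as constants, as LSL do, we have $S_\perp=\tilde O(r/\sqrt T)$ for large $T$. Since $r^2\le k$, it follows that $\alpha_T=\tilde O(\sqrt k)$. The unmodified policy therefore satisfies
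\[
\calR_T=\tilde O\big((d_1+d_2)r\sqrt T\big).
\]
In both papers this convention hides $m$, which is at least $d_1d_2$. The explicit inequality is the precise result.

\begin{rmk}[Range of $B$]\label{rmk:scope}
LSL state their inequality for every $B>0$ with the unconstrained estimator. We do not prove it for that estimator when (i) fails. Their argument does not cover this range either, since it applies the curvature $\kappa$ at $\hat\Phi_n$ without showing that $\hat\Phi_n\in\calB(\Phi^*,1)$. In this range $TS_\perp$ is at least of order $T^{2/3}$, so it plays no part in the $\sqrt T$ rate. Case (ii) covers it at the price of one convex constraint.
\end{rmk}

\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\noindent Section~\ref{sec:constants} compares our constants with those of LSL. Section~\ref{sec:proofs} contains the complete proofs and does not depend on that comparison.

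\section{Comparison of Constants}\label{sec:constants}

\begin{itemize}
\item \textbf{The level $\delta$.} The proof in LSL takes $\delta=1/T$, which we allow whenever $\sigma_1\ge1/36$. Their proof bounds the norm $\sqrt{2\sigma_1}$ of the stacked factors of $\Phi^*$ by $2\sigma_1$, and so presumes $\sigma_1\ge1/2$.

\item \textbf{The symbol $\sigma$.} We read $\sigma$ as the same number in $T_0$ and $\alpha_n$, as printed in their theorem. Their appendix also uses the letter for a noise level of $1/2$. Relative to that reading, our smallest value $\sigma=1$ doubles the first term of $\alpha_n$.

\item \textbf{Dependence on $\sigma_r$.} Our $c_2$ and $C_2$ depend on $\sigma_r$, while the values in their appendix do not. Some dependence is necessary. Take $d_1=d_2=2$, $K=1$, unit revenues, items $\pm e_1,\pm e_2$, users uniform on the same four vectors, and $\Phi^*=s\,e_2e_2^\top$ with $0<s\le1$. If $c_2$ did not depend on $s$, then $\Phi_0=0$ would be admissible for $s\le c_2^2$. FGD stays at $0$, and the SVD with identity factors gives $\calM=(e_2e_2^\top)^\perp$. For the users $\pm e_2$, the items $\pm e_2$ then have $z_{it}=\beta$, while one of $\pm e_1$ has $z_{it}>\beta$. These users are always offered utility $0$ in place of $s$, so the regret is linear in $T$.
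\end{itemize}

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof Sketch of Regret Bound}

We use three lemmas, proved in Sections \ref{sec:design}--\ref{sec:segment}. The first two contain all the concentration arguments.

\begin{lem}[Exploration Design]\label{lem:design}
With probability at least $1-1/T$, the following event $\calE$ holds: for all $\Delta$,
\[
\sqrt{\bar B}\,\|\Delta\|_F\le\|\Delta\|_{T_0}\le\kappa\chi\sqrt{\bar B}\,\|\Delta\|_F .
\]
\end{lem}

Since $\|\Delta\|_n$ is nondecreasing in $n$ and $\|X_{it}\|_F\le S_2^2$, on $\calE$ we also have
\begin{equation}\label{eq:norms}
\sqrt{\bar B}\,\|\Delta\|_F\le\|\Delta\|_n\le S_2^2\sqrt{nK}\,\|\Delta\|_F\qquad(n\ge T_0).
\end{equation}
The noise enters only through
\[
g_n=\sup\big\{\ip{\nabla\ell_n(\Phi^*)}{\Delta}:\ \rk\Delta\le2r,\ \|\Delta\|_n\le1\big\}.
\]

\begin{lem}[Uniform Bound on the Score]\label{lem:score}
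For $T_0\le n\le T$ and $\zeta\in(0,1)$,
\[
\bbP\Big(\calE\cap\big\{g_n^2>2k\log(n/k)+\tfrac32\log(1/\zeta)\big\}\Big)\le\zeta .
\]
\end{lem}

\begin{lem}[Comparison along a Segment]\label{lem:segment}
On $\calE$, let $T_0\le n\le T$, $A\in\calB(\Phi^*,1/2)$ and $\rk(\Phi-A)\le2r$. Put
\[
\rho=\big(g_n+\|A-\Phi^*\|_n\big)/\kappa ,
\]
and suppose that $\rho<\sqrt{\bar B}/4$ or that $\Phi\in\calB(\Phi^*,1)$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $\ell_n(\Phi)\le\ell_n(A)$, then $\|\Phi-A\|_n\le2\rho$.
\item If $\Phi$ minimizes $\ell_n$ on the segment from $A$ to $\Phi$, then $\|\Phi-A\|_n\le\rho$.
\end{enumerate}
\end{lem}

Lemma~\ref{lem:segment} serves three purposes. With $A=A_0$, it keeps FGD near $\Phi^*$. With $A=\Phi^*_\calM$ and $n=T_0$, it gives the accuracy of the first stage. With $A=\Phi^*_\calM$ and general $n$, it gives the confidence bound.

\subsection{Proof of Proposition \ref{prop:first}}

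Let $\calG=\calE\cap\{g_{T_0}\le\gamma_T\}$. Lemma~\ref{lem:design} and Lemma~\ref{lem:score} with $\zeta=1/T$ give $\bbP(\calG)\ge1-2/T$. We work on $\calG$.

Suppose that $\|A-\Phi^*\|_F\le\tau/(6\chi)$ and $\rk(\Phi-A)\le2r$. For $n=T_0$, the definition of $\calE$ and \eqref{eq:burn} give
\[
\rho/\sqrt{\bar B}\le\varepsilon+\chi\|A-\Phi^*\|_F\le\tau/4+\tau/6<1/4 .
\]
Lemma~\ref{lem:segment}(a), \eqref{eq:norms} and the triangle inequality then show that
\begin{equation}\label{eq:compare}
\ell_{T_0}(\Phi)\le\ell_{T_0}(A)\quad\Longrightarrow\quad
\|\Phi-\Phi^*\|_F\le2\varepsilon+3\chi\|A-\Phi^*\|_F .
\end{equation}

\medskip\noindent\textbf{Step 1: FGD ends at a stationary point near $\Phi^*$.}
Since $A_0$ is a best rank-$r$ approximation of $\Phi_0$, we have $\|A_0-\Phi^*\|_F\le2\|\Phi_0-\Phi^*\|_F\le\tau/(6\chi)$. The initial value of $F$ is $F_0=\ell_{T_0}(A_0)/T_0$, which is at most $\log(1/\kappa)$ by Assumption~\ref{as:kappa}. On the set $\Omega=\{F\le F_0\}$, applying \eqref{eq:compare} with $A=A_0$ gives
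\begin{equation}\label{eq:near}
\|UV^\top-\Phi^*\|_F\le2\varepsilon+\tau/2\le\tau .
\end{equation}
The set $\Omega$ is compact, because $\ell_{T_0}\ge0$ and so on $\Omega$
\[
\|U^\top U\|_F^2+\|V^\top V\|_F^2=\|U^\top U-V^\top V\|_F^2+2\|UV^\top\|_F^2\le8\log(1/\kappa)+2(\|\Phi^*\|_F+1)^2 .
\]
Whatever the data, the gradient and Hessian of $\ell_{T_0}/T_0$ have norms at most $2S_2^2$ and $S_2^4$. Hence, within distance $1$ of $\Omega$, those of $F$ are bounded by a number $H$ depending only on $\kappa$, $S_2$ and $\|\Phi^*\|_F$. Set $\eta_0=1/H$.

An update from a point of $\Omega$ has length at most $1$. By Taylor's theorem it lowers $F$ by at least $\eta/2$ times the squared norm of the partial gradient used. The iterates therefore stay in $\Omega$. As $F\ge0$, these partial gradients and the step lengths tend to $0$. So limit points exist, and each is stationary and satisfies \eqref{eq:near}.

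\medskip\noindent\textbf{Step 2: $\hat\Phi$ minimizes $\ell_{T_0}$ on $\calM$.}
At the limit point put $G=\nabla\ell_{T_0}(\hat\Phi)/T_0$ and $M=U^\top U-V^\top V$. Stationarity reads
\[
GV+\tfrac12UM=0,\qquad G^\top U-\tfrac12VM=0 .
\]
Take inner products with $UM$ and $VM$ respectively, and subtract. The terms in $G$ cancel because $M$ is symmetric, leaving $\|UM\|_F^2+\|VM\|_F^2=0$. Thus $GV=0$ and $G^\top U=0$.

By \eqref{eq:near} and $\tau<\sigma_r$, the matrix $\hat\Phi$ has rank exactly $r$. So $U$ and $V$ have the same column spaces as $\hat U_1$ and $\hat V_1$, and $G$ is orthogonal to $\calM$. The claim follows by convexity.

\medskip\noindent\textbf{Step 3: the error bounds itself.}
Let $e=\|\hat\Phi-\Phi^*\|_F\le\tau$, $P_\perp=I-\hat U_1\hat U_1^\top$ and $Q_\perp=I-\hat V_1\hat V_1^\top$. The pseudoinverse $(\Phi^*)^+$ has operator norm $1/\sigma_r$ and satisfies $\Phi^*=\Phi^*(\Phi^*)^+\Phi^*$. Since $P_\perp\hat\Phi=0$ and $\hat\Phi Q_\perp=0$,
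\[
\Phi^*-\Phi^*_\calM=P_\perp\Phi^*Q_\perp=P_\perp(\Phi^*-\hat\Phi)\,(\Phi^*)^+\,(\Phi^*-\hat\Phi)Q_\perp .
\]
Therefore $\|\Phi^*_\calM-\Phi^*\|_F\le e^2/\sigma_r\le e/(6\chi)$. The difference $\hat\Phi-\Phi^*_\calM$ lies in $\calM$, so it has rank at most $2r$. By Step 2 we may apply \eqref{eq:compare} with $\Phi=\hat\Phi$ and $A=\Phi^*_\calM$, which gives $e\le2\varepsilon+e/2$. Hence $e\le4\varepsilon$, and both claims follow. \qed

\subsubsection{Proof of Lemma \ref{lem:design}}\label{sec:design}

We use the matrix Chernoff inequality \citep[Theorem 1.1]{tropp} in the following form. Let $Y_t$ be independent positive semidefinite $d\times d$ matrices with $\|Y_t\|\le L$, and let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\sum_t\bbE Y_t$. Then all eigenvalues of $\sum_tY_t$ lie in $[\mu_-/2,2\mu_+]$, except with probability at most $2d\exp(-\mu_-/(8L))$.

Take $Y_t=\sum_{i\in S_t}\vect(X_{it})\vect(X_{it})^\top$ for $t\le T_0$. Here $\bbE Y_t=K\Sigma$ and $L=KS_2^4$, so $\mu_-/2=\bar B$ and $2\mu_+=\kappa^2\chi^2\bar B$. By \eqref{eq:burn}, the failure probability is at most $2d_1d_2\exp(-T_0/(8m))\le2m/T^2\le1/T$. \qed

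\subsubsection{Proof of Lemma \ref{lem:score}}

Write $G_n=\nabla\ell_n(\Phi^*)$. Fix a nonrandom $\Delta$ and put $u_{it}=\ip{X_{it}}{\Delta}$. Round $t$ contributes $\bbE_t[u_{i_tt}]-u_{i_tt}$ to $\ip{G_n}{\Delta}$, where $\bbE_t$ conditions on the past, $q_t$ and $S_t$. This centered variable lies in an interval whose squared length is at most $2\sum_{i\in S_t}u_{it}^2$. Hoeffding's lemma states that $\bbE\exp(\xi)\le\exp(l^2/8)$ for a centered $\xi$ in an interval of length $l$. Applying it round by round gives
\begin{equation}\label{eq:mgf}
\bbE\exp\big(\ip{G_n}{\Delta}-\tfrac14\|\Delta\|_n^2\big)\le1 .
\end{equation}

Let $d=d_1+d_2$ and $\bar r=\min\{2r,d_1,d_2\}$. Since $\bar r/2\le r\le d/2$ and $\bar r\le d/2$, we have $k=r(d-r)\ge\frac{\bar r}2(d-\frac{\bar r}2)\ge\frac38\bar rd$. Set
\[
h=3\sqrt{k/n}\le1,\qquad \Lambda=\tfrac43k\log(n/k)+\log(1/\zeta),\qquad a=2\sqrt\Lambda/1.1 .
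\]
The unit ball of a $j$-dimensional normed space contains an $h$-net with at most $(3/h)^j$ points. Choose such nets in $\{P\in\bbR^{d_2\times\bar r}:\|P\|\le1\}$ and $\{Q\in\bbR^{d_1\times\bar r}:\|Q\|_F\le1\}$. Let $\calN$ consist of the matrices $a\bar B^{-1/2}P'Q'^\top$ with $P'$ and $Q'$ in these nets. Then $|\calN|\le(n/k)^{\bar rd/2}\le(n/k)^{4k/3}$. By \eqref{eq:mgf}, Markov's inequality and a union bound, with probability at least $1-\zeta$,
\[
\ip{G_n}{\Delta'}\le\tfrac14\|\Delta'\|_n^2+\Lambda\qquad\text{for all }\Delta'\in\calN .
\]

Suppose that this and $\calE$ hold. By compactness, some $\Delta$ of rank at most $\bar r$ has $\|\Delta\|_n\le a$ and $\ip{G_n}{\Delta}=ag_n$. By \eqref{eq:norms} and the SVD, $\Delta=a\bar B^{-1/2}PQ^\top$ with $P$ and $Q$ in the two unit balls. Take the nearest net points $P'$ and $Q'$. The identity
\[
PQ^\top=P'Q'^\top+(P-P')Q^\top+P'(Q-Q')^\top
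\]
gives $\Delta=\Delta'+E_1+E_2$ with $\Delta'\in\calN$, $\rk E_j\le2r$ and $\|E_j\|_F\le ah/\sqrt{\bar B}$. By \eqref{eq:norms} and \eqref{eq:burn}, $\|E_j\|_n\le3a\sqrt{2mk/T_0}\le a/20$. Hence $\|\Delta'\|_n\le1.1a$ and $\ip{G_n}{E_j}\le ag_n/20$, so
\[
ag_n\le\tfrac14(1.1a)^2+\Lambda+\tfrac1{10}ag_n=2\Lambda+\tfrac1{10}ag_n .
\]
It follows that $g_n\le\frac{11}9\sqrt\Lambda$, and so $g_n^2\le\frac32\Lambda$. \qed

\subsubsection{Proof of Lemma \ref{lem:segment}}\label{sec:segment}

At a parameter $\Psi$, round $t$ contributes $\sum_{i\in S_t}\pi_iu_i^2-(\sum_{i\in S_t}\pi_iu_i)^2$ to the Hessian form $\nabla^2\ell_n(\Psi)[\Delta,\Delta]$, where $u_i=\ip{X_{it}}{\Delta}$ and $\pi_i=\pi_t(i\,|\,S_t,\Psi)$. This is at most $\sum_iu_i^2$, and by Cauchy--Schwarz it is at least $\sum_i\pi_0\pi_iu_i^2$. Thus the form lies in $[0,\|\Delta\|_n^2]$ everywhere, and is at least $\kappa\|\Delta\|_n^2$ for $\Psi\in\calB(\Phi^*,1)$.

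We may assume that $s_1=\|\Phi-A\|_n>0$. Put $\Delta=(\Phi-A)/s_1$ and $f(s)=\ell_n(A+s\Delta)$. The upper bound on the Hessian gives
\[
f'(0)=\ip{\nabla\ell_n(\Phi^*)}{\Delta}+\ip{\nabla\ell_n(A)-\nabla\ell_n(\Phi^*)}{\Delta}\ge-g_n-\|A-\Phi^*\|_n=-\kappa\rho .
\]
Let $s$ be the largest number in $(0,s_1]$ with $A+s\Delta\in\calB(\Phi^*,1)$. Since $f''\ge\kappa$ on $[0,s]$,
\[
f(s)-f(0)\ge\tfrac\kappa2\,s(s-2\rho),\qquad f'(s)\ge\kappa(s-\rho).
\]
By convexity, $f(s)\le f(0)$ in case (a) and $f'(s)\le0$ in case (b). Hence $s\le2\rho$ in case (a) and $s\le\rho$ in case (b).

It remains to see that $s=s_1$. Otherwise $\Phi\notin\calB(\Phi^*,1)$, so $\rho<\sqrt{\bar B}/4$, and $A+s\Delta$ lies on the boundary of that ball. Then $s\|\Delta\|_F\ge1/2$, and \eqref{eq:norms} gives $s\ge\sqrt{\bar B}/2>2\rho$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Two properties of the revenue.}
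For $i\in S$ we have $\partial R/\partial u_i=\pi_i(r_i-R)$, where the $\pi_i$ are the choice probabilities. Hence
\begin{equation}\label{eq:lip}
|R(u,S)-R(u',S)|\le R_{\max}\max_{i\in S}|u_i-u_i'| .
\end{equation}
Moreover, $\max_{S\in\calS}R(u,S)$ is nondecreasing in $u$. To see this, let $u\le u'$ coordinatewise, $y=R(u,S)$ and $S'=\{i\in S:r_i\ge y\}$. Then $y=\sum_{i\in S}(r_i-y)e^{u_i}\le\sum_{i\in S'}(r_i-y)e^{u_i'}$, which rearranges to $R(u',S')\ge y$.

\medskip\noindent\textbf{One round.}
Call a round $t>T_0$ good if $\calG$ holds and so does the conclusion of Lemma~\ref{lem:conf} for $n=t-1$. In a good round, Cauchy--Schwarz and Proposition~\ref{prop:first} give, for every $i\in[N]$,
\[
|\ip{x_{it}}{\hat\Phi_{t-1}}-v_{it}|
\le|\ip{x_{it}}{\hat\Phi_{t-1}-\Phi^*_\calM}|+|\ip{X_{it}}{\Phi^*_\calM-\Phi^*}|
\le\alpha_tw_{it}+S_2^2S_\perp .
\]
With $c=S_2^2S_\perp-\beta\ge0$, this implies
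\[
v_{it}\le z_{it}+c,\qquad |z_{it}-v_{it}|\le2\alpha_tw_{it}+S_2^2S_\perp+\beta .
\]
The first inequality, monotonicity, \eqref{eq:lip} and the choice of $S_t$ give $\max_SR(v_t,S)\le R(z_t,S_t)+R_{\max}c$. Let $w_t=\max_{i\in S_t}w_{it}$, with $w_t=0$ if $S_t$ is empty. The second inequality and \eqref{eq:lip} now give
\begin{equation}\label{eq:round}
\max_{S\in\calS}R(v_t,S)-R(v_t,S_t)\le R_{\max}\big(2\alpha_Tw_t+2S_2^2S_\perp\big).
\end{equation}

\medskip\noindent\textbf{Summation.}
On $\calG$, the eigenvalues of $W_{T_0}$ are at least $\bar B$, and $\bar B\ge kKS_2^4$ by \eqref{eq:burn}. In particular $w_t\le1$. The eigenvalues of $W_T$ are at most $TKS_2^4$. For $i\in S_t$ we have $W_t\succeq W_{t-1}+x_{it}x_{it}^\top$, so $\det W_t\ge(1+w_t^2)\det W_{t-1}$. Therefore
\[
\sum_{t=T_0+1}^Tw_t^2\le2\sum_{t=T_0+1}^T\log(1+w_t^2)\le2\log\frac{\det W_T}{\det W_{T_0}}\le2k\log(T/k).
\]
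By \eqref{eq:round} and Cauchy--Schwarz, the good rounds cost at most
\[
R_{\max}\big(2\alpha_T\sqrt{2Tk\log(T/k)}+2S_2^2S_\perp(T-T_0)\big)
\]
in total. Every other round costs at most $R_{\max}$. By Proposition~\ref{prop:first} and Lemma~\ref{lem:conf}, the expected number of other rounds is at most $T_0+T\cdot(2/T)+\sum_{n\ge T_0}n^{-2}\le T_0+3$. \qed

\subsubsection{Proof of Lemma \ref{lem:conf}}

By Lemma~\ref{lem:score} with $\zeta=n^{-2}$, it suffices to work on $\calG\cap\{g_n\le\gamma_n\}$. We apply Lemma~\ref{lem:segment} with $A=\Phi^*_\calM$. As $A$ is the projection of $\Phi^*$ onto a subspace containing $\hat\Phi$, both $\|A-\Phi^*\|_F$ and $\|A-\hat\Phi\|_F$ are at most $\|\hat\Phi-\Phi^*\|_F\le4\varepsilon<1/2$. Every $\Phi\in\calM$ has $\rk(\Phi-A)\le2r$. By Proposition~\ref{prop:first}, \eqref{eq:norms} and \eqref{eq:tuning},
\[
\rho\le\frac1\kappa\big(\gamma_n+S_2^2S_\perp^\circ\sqrt{nK}\big)\le\alpha_n .
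\]

In case (i), the middle expression is at most
\[
\sqrt{\bar B}\Big(\varepsilon+\frac{128\,kS_2^2\sqrt{TK}\log T}{\sigma_r\kappa^3\bar B^{3/2}}\Big)\le\sqrt{\bar B}\Big(\varepsilon+\frac18\Big)<\frac{\sqrt{\bar B}}4 .
\]
Part (a) shows that $\{\Phi\in\calM:\ell_n(\Phi)\le\ell_n(A)\}$ is compact, so $\hat\Phi_n$ exists. In case (ii), the feasible set is compact and convex, contains $A$, and lies in $\calB(\Phi^*,1)$. In both cases part (b) applies and gives $\|\hat\Phi_n-A\|_n\le\rho\le\alpha_n$. \qed

\end{document}
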